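# Information capacity of minimal propagation paths in multilayer systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multilayer system, information generated by a slow source can reach a readout layer through faster relays. We determine how much can arrive. We consider master-equation dynamics under complete timescale separation, with a fixed relay network in which only the source emits feedback links and the relays change each rate by at most a fixed factor. The largest mutual information with a readout of $M$ nodes is set by a minimum cut $\kappa$, to which a relay with $m$ nodes contributes $m-1$. It is $\frac12\log_2M+O(1)$ for $\kappa=1$, $\log_2M-O(\log\log M)$ for $\kappa=2$, and $\log_2M-O(1)$ for $\kappa\ge3$. If the effective dynamics of the readout obeys detailed balance, and each of its rates is constant or proportional to one of $d\le\kappa$ regulatory functions, the optimum is instead $(1-2^{-d})\log_2M+O(1)$.

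---

Signals in chemical and biological networks often pass through components that are small, noisy, and much faster than the signal itself. Nicoletti and Busiello [1] identified which dependencies survive when the layers of such a system have widely separated timescales. Links from slow to fast layers, called feedback links, create information. Links from fast to slow layers, called direct links, can only carry it further, along *minimal propagation paths* (mPPs). The underlying averaging also appears in the theory of continuous-time Bayesian networks [2], and the framework now covers Gaussian and more general processes [3,4] as well as information rates [5].

These principles say where information can go, but not how much a path can carry. The entropy of a relay is no limit: Fan and Hilfinger [6] showed that a readout that averages over time can know more about a signal than the fast intermediate that feeds it. Their Gaussian estimate grows as half the logarithm of the readout size, a scaling familiar from gene regulation [7]. For general kinetic networks, size is known to bound sensitivity [8]. Floyd et al. [9] used the matrix-tree theorem to limit the ability of such networks to classify inputs, and stressed the role of nonequilibrium driving. To our knowledge, the largest information over all readout networks of a given size has not been determined.

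Here, we find this optimum to leading order for every network of relays joined by direct links, when regulation has a bounded fold change. The half-logarithm cannot be improved if some two-node relay lies on every path. In every other architecture with a path to the readout, it can be doubled. We then show that, with a fixed number of regulators, the doubling requires broken detailed balance, and we find the exact fraction of the information that is lost otherwise.

## Information through a two-node relay

We begin with the smallest mPP, $3\to1\to2$. A slow source $S$ (layer 3) sets the occupation probability of a fast two-node relay (layer 1). The relay regulates the transitions of a readout $R$ with $M$ nodes (layer 2). Switching the relay changes each rate by at most a factor $K>1$.

At any instant the relay holds at most one bit, but the readout responds to its average, which is a real number. Under timescale separation, every readout network, in or out of equilibrium, obeys

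$$
I_{SR}\le\log_2\left(1+\sqrt{\tfrac12(M-1)\ln K}\right). \tag{1}
$$

A birth-and-death chain comes within $1.05$ bits of Eq. (1) as $M\to\infty$. If instead $K\to\infty$ at fixed $M$, the same chain approaches the ceiling $\log_2M$, so the limit on the fold change is essential (see Methods).

At fixed $K$, then, only about $\sqrt M$ source values can be told apart by $M$ nodes. We now ask which architectures share this loss.

## General relay networks

Consider $N$ layers with timescales $\tau_1\ll\dots\ll\tau_N$. The slowest is an autonomous source $S$, with any finite number of nodes. The next slowest is the readout $R$, with at most $M$ nodes. The remaining layers are relays of fixed sizes $M_\mu\ge2$. The interaction graph $\mathcal G$ contains only:

- feedback links from $S$ to relays;
- direct links from relays to slower relays or to $R$.

Every path from $S$ to $R$ is therefore an mPP.

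The rates $\Omega_\mu^{i\to j}$ of a layer depend on the states of its parents in $\mathcal G$. For each source state, we require that every layer be irreducible. We also require each rate to be either identically zero or positive and varying by at most a factor $K$ over the states of the relays. The rates are otherwise arbitrary.

We take the limit of timescale separation first and let $M$ grow afterwards. For this architecture, the limiting stationary distribution of Ref. [1] is

$$
p_{1,\dots,N}=p_S\prod_{\mu<N}p_{\mu|S},\qquad \bar\Omega_\mu^{i\to j}(s)=\big\langle\Omega_\mu^{i\to j}\big\rangle_s . \tag{2}
$$

The average is taken at source state $s$, with the parent relays $\nu$ drawn independently from $p_{\nu|S}(\cdot|s)$. The factor $p_{\mu|S}(\cdot|s)$ is the stationary distribution of the effective rates $\bar\Omega_\mu(s)$.

We define the capacity $\mathcal C(M)$ as the supremum of $I_{SR}$ over all sources and all admissible rates. We also define the minimum cut

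$$
\kappa=\min_{\mathcal B}\sum_{\mu\in\mathcal B}(M_\mu-1), \tag{3}
$$

where $\mathcal B$ runs over the sets of relays that meet every path from $S$ to $R$.

**Theorem 1.** *Fix a graph $\mathcal G$ as above, the relay sizes, and $K>1$. As $M\to\infty$,*

$$
\mathcal C(M)=\begin{cases}
0, & \kappa=0,\\
\frac12\log_2M+O(1), & \kappa=1,\\
\log_2M-O(\log\log M), & \kappa=2,\\
\log_2M-O(1), & \kappa\ge3.
\end{cases} \tag{4}
$$

*The lower bounds are attained with additive triadic interactions.*

The first line is contained in Ref. [1]. The others make its propagation principle quantitative. The depth of the network and the value of $K$ do not affect the leading term. One three-node relay, or two parallel two-node relays, already matches to leading order an unrestricted feedback link from $S$ to $R$.

The construction rests on discarding information at the right moment. A birth-and-death chain with $L$ nodes measures an average with precision $L^{-1/2}$, so measuring one coordinate to $n$ levels costs about $n^2$ nodes. Remembering the result while measuring a second coordinate requires $n$ copies of another such chain. This spends $n^3$ nodes on only $n^2$ outcomes.

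Our readout makes the precise measurement but keeps only its *least* significant binary digit, and does the same for each of $d$ coordinates. The remaining candidates are now twice as far apart, so the next digits can be read by chains four times shorter. Each round multiplies the number of chains by $2^d$ and divides their length by about four. For $d=2$ the rounds have comparable costs. For $d=3$ the costs grow geometrically, and their sum is comparable to the number of outcomes.

## Readouts with detailed balance

To discard a measurement, the readout sends many nodes of a chain to the same next node. This closes cycles whose affinities depend on the source. We now show that driven cycles cannot be avoided.

We say that a readout has *$d$ regulators* if each of its rates is either constant or a constant multiple of one of $d$ functions $\phi_1,\dots,\phi_d$ of the relay states, with values in $[1,K]$. One may think of $d$ enzymes, each acting on any number of transitions. The birth-and-death layers of Ref. [1], with positive baseline rates, have at most two regulators. Our readouts for the last two lines of Eq. (4) have two and three, respectively.

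A readout is *balanced* if its effective rates obey detailed balance for every source state. This concerns $\bar\Omega_R$ only, and not the whole system. More generally, suppose that every transition has a reverse. For a path $\gamma$ in the readout, let $\Psi(\gamma)$ be the sum of $\ln(\bar\Omega_R^{i\to j}/\bar\Omega_R^{j\to i})$ along $\gamma$. The *driving* $\mathcal A$ is the maximum of $|\Psi(\gamma)-\Psi(\gamma')|$ over source states and over pairs of self-avoiding paths with the same start and end. Balanced readouts have $\mathcal A=0$.

**Theorem 2.** *In the setting above, a readout with $d\ge1$ regulators, at most $M$ nodes, and driving $\mathcal A$ satisfies*

$$
I_{SR}\le(1-2^{-d})\log_2M+\frac{\mathcal A}{\ln2}+c(d,K), \tag{5}
$$

*where $c(d,K)$ does not depend on the relay network. If $d\le\kappa$, there are balanced readouts with $d$ regulators and $I_{SR}\ge(1-2^{-d})\log_2M-O(1)$.*

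Under detailed balance, the usable fraction of the readout's $\log_2 M$ bits is thus $\frac12,\frac34,\frac78,\dots$, and each new regulator halves the missing part. Without detailed balance, the fraction is already $1$ at $d=2$. For large $M$, a driven readout with two regulators outperforms every balanced readout with any fixed number of them. Equation (5) also shows that reaching the fraction $1$ requires $\mathcal A\ge(2^{-d}-o(1))\ln M$.

The exponent has a geometric origin. Under detailed balance, the logarithm of the stationary weight of each node is affine in the logarithms of the averaged regulators. The slopes of neighboring nodes differ by a bounded amount, so all slopes lie on a curve of length $O(M)$ in $\mathbb R^d$. We prove that a Lipschitz convex function has only $O(M^{1-2^{-d}})$ well-separated tangent planes along such a curve.

## Discussions

We have found the best possible leading-order performance of minimal propagation paths in relay networks with direct links and bounded fold change. Topology enters only through $\kappa$, and the leading term stops improving at $\kappa=2$. Beyond this point, it is the wiring and the driving of the readout that decide whether the ceiling is reached.

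Three questions remain open. For $\kappa=2$, we do not know whether the $\log\log M$ deficit is necessary. Theorem 2 does not cover balanced readouts whose number of distinct regulatory functions grows with $M$. Finally, we have excluded feedback links leaving the relays or the readout. Such links could let one relay carry different signals at different times, and Eq. (3) may then need to be modified.

## Methods

**Three standard tools.** First, for any distribution $r$ on the readout, $I_{SR}$ is at most the average relative entropy of $p_{R|S}(\cdot|s)$ with respect to $r$. Choosing $r(i)\propto\max_sp_{R|S}(i|s)$ gives Shtarkov's bound [10],

$$
I_{SR}\le\log_2\Sigma,\qquad \Sigma=\sum_i\max_s p_{R|S}(i|s). \tag{S1}
$$

Second, the matrix-tree theorem [11] gives the stationary probability of node $i$ in an irreducible network. It is proportional to the sum, over spanning trees directed toward $i$, of the product of their rates.

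Third, changing each $p_{R|S}(\cdot|s)$ by at most $1/M$ in total variation changes $I_{SR}$ by $O(M^{-1}\log M)$. This follows from the continuity of entropy on $M$ letters.

**Upper bound for a two-node cut.** If $\kappa=0$, there is no path from $S$ to $R$, and $p_{R|S}$ does not depend on $s$. For every $\kappa$, $I_{SR}\le\log_2M$. The only upper bound left in Theorem 1 is the case $\kappa=1$, where a two-node relay $\beta$ lies on every path.

Let $q=q(s)$ be the probability of one node of $\beta$, and put $z_+=1+(K-1)q$ and $z_-=K-(K-1)q$. If a rate takes the values $w_0,w_1$ in the two states of $\beta$, its average over $\beta$ is

$$
(1-q)w_0+qw_1=\frac{(Kw_1-w_0)z_++(Kw_0-w_1)z_-}{K^2-1}. \tag{S2}
$$

Both coefficients are nonnegative because the fold change is at most $K$. This includes rates that do not depend on $\beta$.

Let $\mathcal D$ consist of $R$ and the layers that reach $R$ by a path avoiding $\beta$. Then $S\notin\mathcal D$, and all parents of layers in $\mathcal D$ lie in $\mathcal D\cup\{\beta\}$. We claim that, for $\mu\in\mathcal D$, the probabilities $p_{\mu|S}(i|s)$ are proportional to homogeneous polynomials in $(z_+,z_-)$ with nonnegative coefficients and common degree

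$$
D_\mu=(M_\mu-1)\Big(1+\sum_{\nu\to\mu,\ \nu\ne\beta}D_\nu\Big).
$$

We argue by induction from fast to slow layers. Multiply all effective rates of $\mu$ by the normalizing polynomials of its parents other than $\beta$. This leaves the stationary distribution unchanged. By Eq. (S2), the rates become homogeneous polynomials with nonnegative coefficients and degree $1+\sum_\nu D_\nu$. The matrix-tree theorem proves the claim.

In particular, $D_R=O(M)$, and $D_R\le M-1$ when $\beta$ is the only relay. With $\theta=\ln(z_+/z_-)\in[-\ln K,\ln K]$, we can write

$$
p_{R|S}(i|s)=\sum_{k=0}^{D_R}\frac{c_{ik}e^{k\theta}}{Z(\theta)},\qquad c_{ik}\ge0 .
$$

Let $V$ be a random variable with distribution $f_k(\theta)=\sum_ic_{ik}e^{k\theta}/Z(\theta)$. Then $\Sigma\le\sum_k\max_\theta f_k$. Each term obeys

$$
2\max_\theta f_k\le f_k(-\ln K)+f_k(\ln K)+\int_{-\ln K}^{\ln K}|f_k'|\,d\theta .
$$

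Moreover, $f_k'=(k-\langle V\rangle)f_k$ and $d\langle V\rangle/d\theta=\operatorname{Var}V$. Since $0\le\langle V\rangle\le D_R$, the variance integrates to at most $D_R$. Two applications of the Cauchy–Schwarz inequality give

$$
\Sigma\le1+\frac12\int_{-\ln K}^{\ln K}\sqrt{\operatorname{Var}V}\,d\theta\le1+\sqrt{\tfrac12D_R\ln K}. \tag{S3}
$$

This proves Eq. (1) and the upper bound for $\kappa=1$. The degree count parallels those in Refs. [8,9].

**A nearly optimal birth-and-death chain.** For a single relay, let one of its nodes multiply the birth rates by $K$, and let the other multiply the death rates by $K$. Base rates on $\{0,\dots,M-1\}$ can be chosen so that

$$
p_{R|S}(n|s)\propto e^{-(n-n_s)^2/2\sigma^2},\qquad n_s=\sigma^2(\theta+\ln K),\qquad\sigma^2=\frac{M-1}{2\ln K}.
$$

The source can place $n_s$ anywhere in $(0,M-1)$. Take it uniform on the integers in $[M^{3/4},M-M^{3/4}]$. At fixed $K$, every node then has marginal probability at most $(1+o(1))/M$, and the conditional entropy is $\frac12\log_2(2\pi e\sigma^2)+o(1)$. Hence $I_{SR}\ge\frac12\log_2[M\ln K/(\pi e)]-o(1)$. The limiting gap to Eq. (1) is at most $\frac12\log_2(\pi e/2)<1.05$.

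If $K\to\infty$ at fixed $M$, then $\sigma\to0$. Placing one value of $n_s$ near each node gives $I_{SR}\to\log_2M$.

**Routing regulators through the relays.** Let $1\le d\le\kappa$. By the integer max-flow min-cut theorem with vertex capacities, there are $d$ paths from $S$ to $R$ such that relay $\mu$ lies on at most $M_\mu-1$ of them. Make each relay a star with $M_\mu-1$ leaves, and give each path through it its own leaf.

All rates in a star equal one, except those from the center to the assigned leaves. For the leaf of path $k$, this rate is $1+(K-1)\delta$, where $\delta$ indicates that the previous relay on the path occupies its leaf for path $k$. If the previous layer is the source, we replace $\delta$ by a freely chosen number $y_k(s)\in(0,1)$. These interactions are additive.

Now process the relays from fast to slow, replacing $y_k$ each time by the occupation of the latest leaf on path $k$. A relay crossed by the set of paths $J$ acts as

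$$
y_k\mapsto y_k'=\frac{g_k}{M_\mu-|J|+\sum_{l\in J}g_l},\qquad g_k=1+(K-1)y_k,\qquad k\in J,
$$

and leaves the other coordinates unchanged. This map has the continuous inverse given by $g_k=(M_\mu-|J|)y_k'/(1-\sum_{l\in J}y_l')$. It is therefore open, and so is the composition over all relays.

Define $\phi_k=1+(K-1)\delta$ using the last leaf of path $k$. We conclude that *the source can place the averages $z_k=\langle\phi_k\rangle_s$ anywhere in a fixed $d$-dimensional box*, which does not depend on $M$.

**Reading the least significant digits first.** The order in which we read digits is reminiscent of iterative phase estimation [12]. Let $d\in\{2,3\}$ with $d\le\kappa$, and put $\xi_k=z_k/(1+z_k)$. The vector $\xi$ covers a box $\prod_k[a_k,a_k+\Delta]$ for some fixed $\Delta>0$. Let the source be uniform on $j\in\{0,\dots,2^B-1\}^d$, with

$$
\xi_k=a_k+\Delta2^{-B}j_k .
$$

A *probe* of length $L$ for coordinate $k$ is a chain on $n=0,\dots,L$ with birth rate $(L-n)\phi_k$ and death rate $n$. Its effective dynamics is that of $L$ independent bits, each resampled with mean $\xi_k$ at rate $1+z_k$. Its stationary distribution is binomial.

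The readout is a binary decision tree of depth $dB$, with a probe at each internal vertex and a single node, called a trap, at each leaf. The levels are grouped into rounds $t=B,B-1,\dots,1$. Each round has one level per coordinate and uses probes of length

$$
L_t=\lceil2t\,4^t/\Delta^2\rceil .
$$

At the level for coordinate $k$ in round $t$, the position in the tree records a guess for $j_k$ modulo $2^{B-t}$. This leaves $2^t$ candidates, whose values of $\xi_k$ are spaced by $\Delta2^{-t}$. For each node $n$ of the probe, select the candidate whose value is nearest to $n/L_t$, breaking ties arbitrarily. Its binary digit of weight $2^{B-t}$ selects one of the two children.

The walker leaves node $n$ at rate $\epsilon=M^{-2}$ and enters the selected child, at node $0$ if the child is a probe. Every trap returns to node $0$ of the root at rate $\epsilon^2$. After any unreachable nodes are removed, the network is irreducible and has $d$ regulators.

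*Size.* The number of nodes is at most

$$
2^{dB}\Big[1+(2^d-1)\sum_{t=1}^B2^{-dt}(L_t+1)\Big]=
\begin{cases}O(B^2\,2^{2B}),&d=2,\\ O(2^{3B}),&d=3.\end{cases} \tag{S4}
$$

We choose the largest $B$ for which the left side is at most $M$.

*Stationary distribution.* The time spent in a probe is exponential with rate $\epsilon$, independently of the motion inside it. Each bit has been resampled by that time except with probability at most $\epsilon$. The exit position is therefore binomial up to an error $\epsilon L_t$ in total variation.

A cycle spends mean time $dB/\epsilon$ in probes and $\epsilon^{-2}$ in its trap, so the probes carry stationary mass at most $dB\epsilon$. Let $\hat j$ label the trap that would be reached with exact binomial samples. Then $p_{R|S}(\cdot|j)$ differs from the distribution of $\hat j$ by at most $\epsilon\sum_td(L_t+1)\le1/M$ in total variation.

*Information.* If all earlier digits are correct, the next one is correct whenever $|n/L_t-\xi_k|<\Delta2^{-t-1}$. Hoeffding's inequality states that a binomial frequency deviates from its mean by $x$ or more with probability at most $2e^{-2Lx^2}$. The digit is thus wrong with probability at most $2e^{-t}$.

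Let $T$ be the round of the first error, with $T=0$ if there is none. Then $\langle T\rangle\le2d\sum_tte^{-t}<2d$, which also bounds the entropy $H(T)$. Given $\hat j$ and $T$, at most $dT$ digits of $j$ are unknown. Hence

$$
H(j\,|\,\hat j)\le H(T)+d\langle T\rangle=O(1),
$$

and $I_{SR}\ge dB-O(1)$. By Eq. (S4), this is at least $\log_2M-2\log_2\log_2M-O(1)$ for $d=2$, and at least $\log_2M-O(1)$ for $d=3$.

**An optimal balanced readout.** Let $1\le d\le\kappa$ and $\theta_k=\ln z_k$. The vector $\theta$ covers a box $\theta^0+[0,\Delta]^d$ for a new fixed $\Delta>0$. Set $\ell=\lfloor(M/d)^{2^{-d}}\rfloor$ and $n_k=\ell^{2^{d-k}}$. Let the source be uniform on $j\in\prod_k\{0,\dots,n_k-1\}$, with $\theta_k=\theta_k^0+\Delta j_k/n_k$.

The readout is a comb in $\mathbb Z^d$, with unit vectors $e_k$. Start from the origin with a segment of length $n_1(n_1-1)$ along $e_1$. At each point whose first coordinate is a multiple of $n_1$, attach a segment of length $n_2(n_2-1)$ along $e_2$. Continue in the same way through all $d$ directions. Since $n_1\cdots n_{k-1}n_k^2=\ell^{2^d}$ for each $k$, this tree has at most $d\ell^{2^d}\le M$ nodes.

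Mark the nodes $(n_1i_1,\dots,n_di_d)$, where $i$ has the same range as $j$. Put $\chi_v=1$ on marked nodes and $\chi_v=M^{-2}$ elsewhere, and define

$$
c_v=\chi_v\exp\Big[-\frac\Delta2\sum_k(v_k/n_k)^2\Big].
$$

Give each step $v\to v+e_k$ of the comb the rate $(c_{v+e_k}/c_v)e^{-\theta_k^0}\phi_k$, and its reverse the rate one. A tree is always balanced, and

$$
p_{R|S}(v|j)\propto\chi_v\exp\Big[-\frac\Delta2\sum_k(v_k/n_k-j_k)^2\Big]. \tag{S5}
$$

The term $i=j$ shows that the normalizing sum is at least one. The unmarked nodes therefore carry mass at most $1/M$, and we may neglect them. On marked nodes, the probability of $i$ is at most $e^{-\Delta|i-j|^2/2}$. Thus $i-j$ has a bounded second moment, and $H(j|i)\le H(i-j)=O(1)$. We obtain

$$
I_{SR}\ge\sum_k\log_2n_k-O(1)=(1-2^{-d})\log_2M-O(1).
$$

This is the lower bound of Theorem 2. The case $d=1$ completes the proof of Theorem 1.

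**Convex functions along a curve.** The upper bound of Theorem 2 rests on the following estimate. Its proof uses Minty's coordinates $v+r\theta$ [13]. It also pairs a convex set with its polar, an idea used in polytope approximation [14].

*Lemma. Let $F:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz. Let $v_1,\dots,v_n$ lie on a curve of length at most $\Lambda$, where $\Lambda\ge1$, and let $\theta_a$ be a subgradient of $F$ at $v_a$. If*

$$
(v_a-v_b)\cdot(\theta_a-\theta_b)>8\qquad\text{for all }a\ne b, \tag{S6}
$$

*then $n\le C_d\Lambda^{1-2^{-d}}$, where $C_d$ depends only on $d$.*

*Proof.* We attach disjoint sets of large volume to the points. Let $F^*$ be the Legendre transform of $F$, which is infinite outside the unit ball. Put

$$
G(v,\theta)=F(v)+F^*(\theta)-v\cdot\theta\ge0 .
$$

Then $G(v_a,\theta_a)=0$. Whenever the terms are finite,

$$
(v-v')\cdot(\theta-\theta')=G(v,\theta')+G(v',\theta)-G(v,\theta)-G(v',\theta'). \tag{S7}
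$$

*Step 1: admissible displacements.* Let $g_a(\eta)=G(v_a,\theta_a+\eta)$ and $Q_a=\{\eta:g_a(\eta)\le1\}$. This set is compact and convex, and it contains $0$. Call $(u,\eta)$ admissible for $a$ if $\eta\in Q_a$, $u\cdot\eta=0$, and $u\cdot\eta'\le1$ for all $\eta'\in Q_a$.

Legendre duality gives

$$
G(v_a+u,\theta_a)=\sup_{\eta'}\,[u\cdot\eta'-g_a(\eta')].
$$

For an admissible pair, the bracket is at most one on $Q_a$. If $1<g_a(\eta')<\infty$, convexity puts $\eta'/g_a(\eta')$ in $Q_a$, so the bracket is at most zero. Consequently,

$$
G(v_a+u,\theta_a)\le1,\qquad G(v_a,\theta_a+\eta)\le1,\qquad G(v_a+u,\theta_a+\eta)\le2. \tag{S8}
$$

The last inequality follows from the first two, Eq. (S7), and $u\cdot\eta=0$.

*Step 2: disjointness.* Take admissible pairs $(u_a,\eta_a)$ and $(u_b,\eta_b)$ with $a\ne b$, and define

$$
h(\lambda,\lambda')=[v_a-v_b+\lambda(u_a-u_b)]\cdot[\theta_a-\theta_b+\lambda'(\eta_a-\eta_b)].
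$$

Equations (S6)–(S8) give $h(0,0)>8$, $h(1,0)\ge-2$, $h(0,1)\ge-2$, and $h(1,1)\ge-4$. Since $h$ is affine in each argument, $h(\frac12,\frac12)$ is the mean of these four values and is positive.

It follows that, for each $r>0$, the sets

$$
W_a(r)=\{v_a+\tfrac12u+r(\theta_a+\tfrac12\eta):(u,\eta)\text{ admissible for }a\}
$$

are pairwise disjoint. Indeed, at a common point the first bracket in $h(\frac12,\frac12)$ would equal $-r$ times the second, giving $h(\frac12,\frac12)\le0$.

*Step 3: choosing a scale.* Put $\ell=\Lambda^{2^{-d}}$ and $r_k=\ell^{2^k}$ for $0\le k\le d$, so that $r_k\le\Lambda$. For a given $a$, choose $\eta_1,\dots,\eta_d\in Q_a$ successively. Each $\eta_k$ maximizes the distance to $E_{k-1}=\operatorname{span}(\eta_1,\dots,\eta_{k-1})$, and we call this distance $b_k$. Set $b_{d+1}=0$.

The *type* of $a$ is the least $k\ge0$ such that $b_{k+1}\le1/r_k$. For a point of type $k$, the space $E_k$ has dimension $k$, and

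$$
b_1\cdots b_k\ge\frac1{r_0\cdots r_{k-1}}=\frac{\ell}{r_k}. \tag{S9}
$$

*Step 4: volume.* Let $a$ have type $k$. If $u\perp E_k$ and $|u|\le r_k$, then $u\cdot\eta'\le r_kb_{k+1}\le1$ on $Q_a$. Every such $u$ therefore forms an admissible pair with every $\eta$ in the simplex with vertices $0,\eta_1,\dots,\eta_k$.

These pairs fill a subset of $W_a(r_k)$ that is the orthogonal product of a ball and a simplex. Writing $\omega_m$ for the volume of the unit ball in $\mathbb R^m$, its volume is

$$
\omega_{d-k}\Big(\frac{r_k}2\Big)^d\,\frac{b_1\cdots b_k}{k!}\ge c_d\,\ell\,r_k^{d-1},
$$

by Eq. (S9), with $c_d>0$. Since $|\theta_a+\eta/2|\le1$, this subset lies within distance $2r_k$ of the curve.

That neighborhood is covered by at most $2\Lambda/r_k$ balls of radius $3r_k$, so its volume is at most $2\cdot3^d\omega_d\Lambda r_k^{d-1}$. By Step 2, the number of points of type $k$ is at most a constant times $\Lambda/\ell$. Summing over the $d+1$ types proves the lemma. $\square$

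**Upper bound with $d$ regulators.** Fix an undirected spanning tree of the readout, and let $\pi$ be the distribution that satisfies detailed balance on its edges. With $\theta_k=\ln\langle\phi_k\rangle_s\in[0,\ln K]$, it has the form

$$
\pi_i(\theta)=c_ie^{\theta\cdot v_i}/Z(\theta).
$$

The vectors $v_i\in\mathbb Z^d$ of adjacent tree nodes are at distance at most $\sqrt2$, since each of the two rates involves at most one regulator.

We compare $\pi$ with the true distribution $p=p_{R|S}(\cdot|s)$ by the path-reversal argument of Maes and Netočný [15]. Moving the root of any spanning tree from $i$ to $j$ multiplies its weight by $e^{\Psi(\gamma)}$, where $\gamma$ is its path from $i$ to $j$. The matrix-tree theorem then gives $p_j/p_i\ge e^{-\mathcal A}\pi_j/\pi_i$. Summing over $j$ yields

$$
p_i\le e^{\mathcal A}\pi_i. \tag{S10}
$$

Divide $\theta$ by $\sqrt d\ln K$ and multiply every $v_i$ by the same factor. Then $|\theta|\le1$. A tour of the tree shows that the $v_i$ lie on a curve of length at most $\Lambda=1+2\sqrt{2d}\,M\ln K$. The function

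$$
F(v)=\max_{|\theta|\le1}\,[\theta\cdot v-\ln Z(\theta)]
$$

is convex and $1$-Lipschitz. A maximizer $\theta_i$ at $v_i$ is a subgradient there, and $\pi_i(\theta)\le c_ie^{F(v_i)}$ for every source state.

Choose a maximal set of nodes satisfying Eq. (S6). By the lemma, it has at most $C_d\Lambda^{1-2^{-d}}$ elements. By maximality, each node $i$ has a chosen node $a$, possibly itself, with $(v_i-v_a)\cdot(\theta_i-\theta_a)\le8$. For this $a$,

$$
\begin{aligned}
F(v_i)&\le F(v_a)+\theta_i\cdot(v_i-v_a)\\
&\le F(v_a)+\theta_a\cdot(v_i-v_a)+8\\
&=\theta_a\cdot v_i-\ln Z(\theta_a)+8 .
\end{aligned}
$$

Thus $c_ie^{F(v_i)}\le e^8\pi_i(\theta_a)$. Each $\pi(\theta_a)$ is normalized, so summing over $i$ and using Eq. (S10) gives

$$
\Sigma\le e^{\mathcal A+8}\,C_d\,\Lambda^{1-2^{-d}}.
$$

Together with Eq. (S1), this proves Eq. (5) and completes the proof of Theorem 2.

## References

[1] G. Nicoletti and D. M. Busiello, Information propagation in multilayer systems with higher-order interactions across timescales, Phys. Rev. X **14**, 021007 (2024).

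[2] N. Friedman and R. Kupferman, Dimension reduction in singularly perturbed continuous-time Bayesian networks, Proc. UAI (2006), arXiv:1206.6835.

[3] G. Nicoletti and D. M. Busiello, Information propagation in Gaussian processes on multilayer networks, J. Phys. Complex. **5**, 045004 (2024).

[4] G. Nicoletti and D. M. Busiello, Stochastic processes with multiple temporal scales: timescale separation and information, J. Stat. Mech. (2025) 124004.

[5] A. Raiola, G. Nicoletti, and D. M. Busiello, Resolving the backbone of multiscale interactions through mutual information rates, arXiv:2611.12554.

[6] R. Fan and A. Hilfinger, Characterizing the non-monotonic behavior of mutual information along biochemical reaction cascades, arXiv:2309.10162.

[7] G. Tkačik, C. G. Callan, and W. Bialek, Information capacity of genetic regulatory elements, Phys. Rev. E **78**, 011910 (2008).

[8] J. A. Owen and J. M. Horowitz, Size limits the sensitivity of kinetic schemes, Nat. Commun. **14**, 1280 (2023).

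[9] C. Floyd, A. R. Dinner, A. Murugan, and S. Vaikuntanathan, Limits on the computational expressivity of non-equilibrium biophysical processes, Nat. Commun. (2025), arXiv:2409.05827.

[10] Yu. M. Shtarkov, Universal sequential coding of single messages, Probl. Inf. Transm. **23**, 175 (1987).

[11] J. Schnakenberg, Network theory of microscopic and macroscopic behavior of master equation systems, Rev. Mod. Phys. **48**, 571 (1976).

[12] A. Yu. Kitaev, Quantum measurements and the Abelian stabilizer problem, arXiv:quant-ph/9511026.

[13] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. **29**, 341 (1962).

[14] S. Arya, G. D. da Fonseca, and D. M. Mount, Polytope approximation and the Mahler volume, Proc. SODA (2012).

[15] C. Maes and K. Netočný, Heat bounds and the blowtorch theorem, Ann. Henri Poincaré **14**, 1193 (2013).
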